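# The Price of Determinism in Robust Linear Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust causal bandits model the sequential choice of interventions in a linear causal system whose edge weights fluctuate within a budget $C$ per node. For graphs with in-degree $d$ and longest path $L$, the best known regret bounds over $T$ rounds are $\tilde O(d^{L-1/2}(\sqrt T+C))$, attained by a deterministic algorithm, and $\Omega(d^{L/2-2}\sqrt T+d^{L/2}C)$. This paper shows that the gap closes in opposite directions for the two terms. For $L\ge4$ and $T\ge d^{3L/2}C$, the minimax regret of deterministic algorithms is
$$d^{L/2}\sqrt T+d^{L}C$$
up to a factor $O(\log T)$. The same rate holds for all algorithms when the fluctuations can react to the current intervention. One unit of deviation therefore costs the square of the largest possible reward, even when only one node ever deviates. For $d=2$, the lower bound holds under every noise distribution and is linear in the number of nodes. At short horizons, the cost of deviation is shown to be multiplicative rather than additive. Finally, against fluctuations that cannot react, randomization lowers the coefficient of $C$ to $d^{L/2}$, up to logarithmic factors. This separates deterministic from randomized algorithms by a factor exponential in $L$.

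## 1 Motivation and Overview

In a causal bandit, a learner repeatedly intervenes on a network of $N$ variables, observes all of them, and tries to maximize one of them [4]. When the network follows a linear structural equation model with a known graph, the regret need not grow with the number $2^N$ of interventions [3]. Yan, Mukherjee, Varıcı and Tajer [1] allowed the edge weights to deviate from their nominal values, with a budget $C$ for each node. Their optimistic algorithm, Robust-LCB, has regret $\tilde O(d^{L-1/2}(\sqrt{NT}+NC))$, and they later removed the factors of $N$ [2]. Both papers leave open the gap between the exponent $L$ in these bounds and the exponent $L/2$ in the lower bound.

**Motivation.** Rewards in this model are $O(d^{L/2})$. A budget $C$ changes the total reward of any fixed intervention by only $O(Ld^{L/2}C)$. It is natural to expect that a better optimistic algorithm, or a better analysis, would reach the exponent $L/2$. This expectation turns out to be right for the $\sqrt T$ term and wrong for the deviation term.

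**Objectives.** We ask three questions. (1) How far can the guarantee of Robust-LCB be improved by any deterministic algorithm? (2) Does the obstruction persist in well-conditioned systems and at short horizons? (3) Can randomization remove it?

**Contribution & key observations.** The main result is the lower bound $\Omega(d^LC)$ of Theorem 4. Together with a new upper bound and a sharper time-invariant lower bound, it gives the last row of the table.

| | Coefficient of $\sqrt T$ | Coefficient of $C$ |
|---|---|---|
| Upper bound [1] | $d^{L-1/2}\sqrt N$ | $d^{L-1/2}N$ |
| Upper bound [2] | $d^{L-1/2}$ | $d^{L-1/2}$ |
| Lower bound [1, 3] | $d^{L/2-2}$ | $d^{L/2}$ |
| Deterministic minimax rate (Corollary 7) | $d^{L/2}$ | $d^{L}$ |

The upper bounds of [1, 2] treat the size of the variables and the extreme eigenvalues of their second moments as constants, although these depend on the instance. Our constants are absolute. This is why the last row can exceed $d^{L-1/2}$ without contradiction.

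Since all nodes are observed and can be intervened on at once, one might expect to test all of them in parallel. The lower bound uses one part of the graph to charge a small fee for each node tested. The learner must then pay separately for about $d^{L-1}$ candidates, and the environment spends its budget only on the good one. Theorems 8, 9 and 10 answer the other two questions.

**Related literature.** The closest works are [1, 2, 3]. Yan and Tajer [5] study time-invariant systems in which each weight, rather than each column of weights, is bounded. Rewards there can be of order $d^L$, so their rates are not comparable with ours.

For corrupted linear bandits in dimension $d$, Bogunovic et al. [6] proved an $\Omega(dC)$ lower bound, and He et al. [7] matched it by weighted regression. Lemma 3 adapts the hidden-arm argument behind such lower bounds, and our algorithm uses the weights of [7]. Liu et al. [8] observed that a deterministic learner gains nothing from moving simultaneously with the adversary. They showed that randomized phased elimination saves a factor $\sqrt d$ in linear bandits. We use both their observation and their algorithm. In causal bandits, the saving turns out to be $d^{L/2}$.

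**Notations.** We write $[N]=\{1,\dots,N\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The $i$-th column of $A$ is $[A]_i$, and $x_S$ is $x$ with the entries outside $S$ set to zero. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

## 2 Causal Bandit Model

**Causal graphical model.** We use the model of [1], with explicit bounds on the noise. A known directed acyclic graph on $[N]$ has in-degree at most $d\ge2$ and no directed path with more than $L$ edges. Node $N$ is the reward node. We discard nodes with no path to it, so $N\le2d^L$. The *depth* $L_i$ of node $i$ is the length of the longest path ending at $i$. Nodes of depth zero are *roots*.

A weight matrix $B$ is *admissible* if each column $[B]_i$ is supported on the parent set ${\rm pa}(i)$ and has Euclidean norm at most one. The variables satisfy
$$X=B^\top X+\epsilon .$$
The noise is independent across nodes and rounds. Its mean $\nu$ is known, with $|\nu_i|\le1$ and $|\epsilon_i-\nu_i|\le1$. Induction on the depth gives $|X_i|\le2\sum_{k=0}^{L_i}d^{k/2}$. Hence, under any admissible matrix,
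$$|X_i|\le m_i\quad\text{and}\quad\|X_{{\rm pa}(i)}\|\le m_i,\qquad m_i\triangleq7d^{L_i/2}. \tag{1}$$

**Intervention model.** There are two unknown admissible matrices, the observational $B$ and the interventional $B^*$. An intervention is a set $a\subseteq[N]$. It produces the matrix $B_a$ whose $i$-th column is $[B^*]_i$ if $i\in a$ and $[B]_i$ otherwise. We call these the two *modes* of node $i$. As in the lower bound of [1], the two columns may coincide.

**Causal bandit model.** For admissible $A$, let $x(A)=(I-A^\top)^{-1}\nu$ be the mean vector and $\mu(A)=x_N(A)$ the mean reward. Put $\mu_a=\mu(B_a)$ and $\mu^*=\max_a\mu_a$. In round $t$, the learner selects $a(t)$ and observes the whole vector $X(t)$. The regret is
$$R(T)=\sum_{t=1}^T(\mu^*-\mu_{a(t)}).$$
This is the quantity bounded in the proofs of [1]. Section 5.2 also covers regret measured by the rewards actually collected.

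## 3 Temporal Model Fluctuations

In round $t$, the environment replaces $(B,B^*)$ by admissible matrices $(D(t),D^*(t))$, chosen before the noise of that round is drawn. They define $D_a(t)$ in the same way as $B_a$, and $X(t)$ is generated by $D_{a(t)}(t)$.

**Deviation budget.** We use the aggregate deviation measure of [1]. On every run,
$$\sum_{t=1}^T\delta_i(t)\le C\quad\text{for all } i,\qquad \delta_i(t)\triangleq\max_a\big\|[D_a(t)-B_a]_i\big\| .$$
The learner knows $C$ and $T$, and $1\le C\le T$.

**Timing of the deviations.** Deviations are *predictable* if the matrices of round $t$ depend only on earlier rounds. They are *reactive* if they may also depend on $a(t)$. We consider two minimax expected regrets, each in the worst case over the graphs and models above:

- $\mathcal R_{\rm det}$, for deterministic algorithms against predictable deviations;
- $\mathcal R_{\rm rea}$, for arbitrary algorithms against reactive deviations.

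For a deterministic algorithm, $a(t)$ is a function of earlier rounds, so every reactive deviation is predictable. Hence
$$\mathcal R_{\rm rea}\le\mathcal R_{\rm det}. \tag{2}$$
In particular, our lower bounds on $\mathcal R_{\rm rea}$ apply to Robust-LCB with any fixed rule for ties.

## 4 An Optimistic Algorithm

**Algorithm overview.** To show that the lower bound is sharp, we combine the selection rule of Robust-LCB with the regression weights of [7]. Let $\Lambda=\log(50d^LT)$.

**Robust estimation.** For a node of depth at least two, put $Z_i(t)=X_{{\rm pa}(i)}(t)$ and $r_i=d$. For a node of depth one, put $Z_i(t)=\nu_{{\rm pa}(i)}$ and $r_i=1$. Each mode of each non-root node $i$ has its own regression:
$$V(t)=I+\sum_s w(s)Z_i(s)Z_i(s)^\top,\qquad \hat\theta(t)=V(t)^{-1}\sum_s w(s)Z_i(s)\,(X_i(s)-\nu_i).$$
The sums run over the rounds $s<t$ in which that mode was used.

**Weight design.** The weights are
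$$w(s)=\min\Big\{1,\frac{\alpha_i}{\|Z_i(s)\|_{V(s)^{-1}}}\Big\},\qquad \alpha_i=\frac{\sqrt{r_i\Lambda}}{m_iC}.$$

**Intervention selection.** The confidence set of a mode consists of the admissible columns $\theta$ with
$$\|\theta-\hat\theta(t)\|_{V(t)}\le\beta_i\triangleq4\sqrt{r_i\Lambda}.$$
An empty set is replaced by the set of all admissible columns. The algorithm maximizes $\mu(\Theta)$ over pairs $(a,\Theta)$ in which each column of $\Theta$ lies in the confidence set of the mode specified by $a$. We denote the maximizer by $(a(t),\Theta_t)$. Ties are broken by a fixed rule, so the algorithm is deterministic.

## 5 Regret Analysis

Section 5.1 bounds the regret of this algorithm. Section 5.2 proves the matching lower bound, and Section 5.3 treats well-conditioned noise and short horizons. Section 5.4 turns to randomized algorithms.

### 5.1 Regret Upper Bound

Let $\mathcal P_k$ be the set of paths with $k$ edges from a non-root node to $N$. For such a path $p$, let $i(p)$ be its first node and $\Theta(p)$ the product of its weights in $\Theta$. Note that $|\mathcal P_k|\le d^k$ and $L_{i(p)}\le L-k$. Define the seminorm
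$$\|v\|_{(k)}=\Big(\sum_{p\in\mathcal P_k}v_{i(p)}^2\Big)^{1/2}.$$

**Lemma 1 (Error propagation).** *Let $\Theta$ and $A$ be admissible, and put $v_i=|\langle[\Theta-A]_i,x(A)\rangle|$. Then $\sum_{p\in\mathcal P_k}\Theta(p)^2\le1$ for every $k$, and*
$$|\mu(\Theta)-\mu(A)|\le\sum_{k=0}^{L-1}\sum_{p\in\mathcal P_k}|\Theta(p)|\,v_{i(p)}\le\sum_{k=0}^{L-1}\|v\|_{(k)} .$$

*Proof.* The extensions of a path $p$ backwards by one edge have total squared weight $\Theta(p)^2\|[\Theta]_{i(p)}\|^2\le\Theta(p)^2$. This proves the first claim by induction. Subtracting the two systems of mean equations gives
$$x(\Theta)-x(A)=\sum_{k\ge0}(\Theta^\top)^k(\Theta-A)^\top x(A).$$
Its $N$-th coordinate gives the first inequality, and Cauchy–Schwarz gives the second. ∎

Errors thus add across layers. The confidence radius is never raised to the power $L$, as it is in [1].

**Theorem 2 (Regret upper bound).** *Against reactive deviations, the algorithm of Section 4 satisfies*
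$$\mathbb E[R(T)]=O\Big(\Lambda\, d^{L/2}\sqrt T+\Lambda\min\big\{d^LC,\;L\,d^{(L+1)/2}\sqrt{CT}\big\}\Big).$$

*Proof sketch.* The prediction error at a node splits into two parts. One has a bounded sum of squares, and the other has a sum proportional to $C$. Lemma 1 combines the first parts of different nodes in $\ell_2$, which gives $d^{L/2}$. The second parts can occur in different rounds at different nodes. They therefore add in $\ell_1$, which gives $d^L$. Appendix A contains the full proof.

### 5.2 Regret Lower Bound

We first isolate the search problem that we will embed in the graph. Fix a graph, a noise distribution, and $K\ge2$ nodes $u_1,\dots,u_K$, called *switches*. Write $S(a)=\{j:u_j\in a\}$. An *instance* is a choice of $(B,B^*)$.

**Lemma 3 (Hidden switch).** *Consider instances $0,1,\dots,K$, a number $\gamma>0$ and an integer $n\ge1$. Suppose that the following hold for each $k\in[K]$.*

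1. *In instance $k$, every $a$ with $S(a)\ne\{k\}$ satisfies $\mu^*-\mu_a\ge\gamma\max\{1,|S(a)|\}$.*
2. *Instance $k$ has a reactive deviation within the budget with the following property. For the same interventions and noise values, $X(t)$ is the same as in instance $0$ without deviations, provided that $u_k$ is selected at most $n$ times in rounds $1,\dots,t$.*

*Then every algorithm has $\mathbb E[R(T)]\ge\frac\gamma4\min\{T,Kn/4\}$ in some instance $k\in[K]$.*

*Proof.* Fix the noise values and the algorithm's random seed. Let $S_1,\dots,S_T$ be the sets of switches selected in instance $0$. Put $W=\min\{T,Kn/4\}$, and let $\tau\le T$ be the first round with $\sum_{t\le\tau}\max\{1,|S_t|\}\ge W$.

Since $\sum_{t<\tau}|S_t|<Kn/4$, at least $3K/4$ indices occur at most $n$ times before round $\tau$. Call these indices good. If $k$ is good, condition 2 shows inductively that the algorithm selects $S_1,\dots,S_\tau$ in instance $k$ as well.

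For each $t$, at most one index satisfies $S_t=\{k\}$. By condition 1, the regrets of the good instances sum to at least
$$\gamma W\,(3K/4-1)\ge\gamma WK/4 .$$
Regret is nonnegative in the other instances. Averaging over $k$, the noise and the seed proves the claim. ∎

In all constructions below, roots have noise mean one and other nodes have noise mean zero. A weight is the same in both modes unless stated otherwise.

**Theorem 4 (Regret lower bound).** *For all $d\ge2$ and $L\ge4$,*
$$\mathcal R_{\rm rea}\ge2^{-12}\min\{d^LC,\;d^{1-L/2}T\}.$$
*The bound holds on one graph with $\Theta(d^{L-1})$ nodes, and only one node deviates in each instance.*

*Proof.* Put
$$q=\lfloor d/2\rfloor,\qquad K=q^2d^{L-3},\qquad \lambda=\tfrac18d^{1-L/2},\qquad\theta=4\lambda/\sqrt d\le\tfrac14 .$$
All noise variables are equal to their means.

*The graph.* There are $d$ roots. At depth one there are $K$ switches and $q$ further nodes, called *carriers*. Each of these has all the roots as parents.

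Two trees, the *cost tree* and the *signal tree*, lead from the switches to the reward node. They share only the switches and the reward node. In each tree, a node of depth two has $q$ switches as parents, a node of depth $3,\dots,L-1$ has $d$ parents, and the reward node has $q$ parents. Each tree thus has $K$ leaves.

Finally, every depth-two node of the signal tree also has the $q$ carriers as parents. All in-degrees are at most $d$, and the longest path has length $L$.

*Instance $0$.* A carrier has weight $d^{-1/2}$ on each root, so its value is $\sqrt d$. A switch has these weights when intervened on, and zero weights otherwise. Its value is therefore $\sqrt d$ or $0$.

Each edge of the cost tree has weight $d^{-1/2}$, except that the edges into the reward node have weight $-d^{-1/2}/8$. Each selected switch thus contributes $-\frac18\sqrt d\cdot d^{-(L-1)/2}=-\lambda$ to the reward. All edges of the signal tree, and all edges leaving carriers, have weight zero.

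*Instance $k$.* Give the path from $u_k$ to the reward node in the signal tree the weights $\theta,1,\dots,1,\frac12$. All columns remain admissible. Selecting $u_k$ now adds $\theta\sqrt d/2=2\lambda$, so
$$\mu_a=\lambda\big(2\cdot\mathbb 1\{k\in S(a)\}-|S(a)|\big)=\lambda\big(1-|S(a)\,\triangle\,\{k\}|\big).$$
If $S\neq\{k\}$, then $|S\triangle\{k\}|\ge\frac12\max\{1,|S|\}$. Condition 1 of Lemma 3 holds with $\gamma=\lambda/2$.

*The deviation.* Let $y$ be the child of $u_k$ in the signal tree, and put
$$n=\lfloor C\sqrt q/\theta\rfloor\ge \frac{C\sqrt q}{2\theta}=\frac{C\sqrt{qd}}{8\lambda}.$$
In the first $n$ rounds in which $u_k$ is selected, the environment gives each edge from a carrier to $y$ the weight $-\theta/q$. The column of $y$ then has squared norm $\theta^2(1+1/q)\le1$. Each such round uses $\theta/\sqrt q$ of the budget, so the total is at most $C$.

In these rounds, $X_y=\theta\sqrt d-\theta\sqrt d=0$. In rounds where $u_k$ is not selected, $X_y=0$ as well. The rest of the path therefore carries zero, and its weights have no effect on any observation. This is condition 2.

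Lemma 3 now gives an expected regret of at least
$$\frac\lambda8\min\Big\{T,\frac{Kn}4\Big\}\ge\min\Big\{\frac{d^{1-L/2}T}{64},\;\frac{q^{5/2}d^{L-5/2}C}{256}\Big\}.$$
Since $q\ge d/3$ and $3^{5/2}<16$, the theorem follows. ∎

For a deterministic algorithm, the whole run in this proof is determined in advance. The deviations can then be taken to be a fixed sequence. Since only one node deviates, the bound also holds when $C$ is a total budget for the graph. Since all deviations have the same size $m_c=\theta/\sqrt q$, it holds for the frequency measure $C=m_cC_{\rm DF}$ of [1] with this value of $m_c$.

**Remark 5.** The noise need not vanish. Give each node of depth $\ell$ the centered noise $\eta^{L-\ell}\zeta$, where $\zeta$ has density
$$\varphi(x)=\cos^2(\pi x/2),\qquad x\in[-1,1].$$
The mean rewards do not change. Stop the run when $u_k$ is selected for the $(n+1)$-th time. Until then, the law of a node given its parents differs between instances $0$ and $k$ only on the hidden path.

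Along any run of instance $0$, this difference at depth $\ell$ is a shift of $O(\eta^{L-\ell+1})$, with a constant depending on $d$. That is $O(\eta)$ times the noise scale of the node. Hence the total variation distance between the stopped runs tends to zero with $\eta$, uniformly over algorithms. The regret counted for index $k$ in Lemma 3 is a bounded function of the stopped run. So Theorem 4 holds with half the constant for all sufficiently small $\eta>0$.

The next result raises the time-invariant lower bound of [3] by a factor $d^2$. It is proved in Appendix B.

**Theorem 6 (Time-invariant lower bound).** *For $L\ge2$, every algorithm has $\mathbb E[R(T)]\ge d^{L/2}\sqrt T/20$ in some instance without deviations.*

**Corollary 7 (Minimax regret).** *Let $d\ge2$, $L\ge4$ and $T\ge d^{3L/2}C$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1\big(d^{L/2}\sqrt T+d^LC\big)\le\mathcal R_{\rm rea}\le\mathcal R_{\rm det}\le c_2\big(d^{L/2}\sqrt T+d^LC\big)\log T .$$

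*Proof.* Combine (2) with Theorems 2, 4 and 6. In this range, $\Lambda=O(\log T)$. ∎

In this range, deviations leave the optimal regret unchanged only up to $C\approx\sqrt T/d^{L/2}$, rather than $C\approx\sqrt T$.

The corollary also holds for the regret $T\mu^*-\sum_t\mathbb E[X_N(t)]$. The deviations in Theorem 4 only lower the reward, and Appendix A bounds this quantity too.

### 5.3 Well-conditioned Noise and Short Horizons

Theorem 4 hides a path of large weights, which strong noise would reveal. For $d=2$, no path needs to be hidden, because the learner can be made to choose the path itself.

**Theorem 8 (Arbitrary noise).** *Let $d=2$, $L\ge3$ and $T\ge4^LC$. Let every $\epsilon_i-\nu_i$ have the same centered distribution on $[-1,1]$, which is arbitrary and known. There is a graph with $N=3\cdot2^{L-2}$ nodes on which every algorithm satisfies*
$$\mathbb E[R(T)]\ge2^{-9}d^LC=NC/384$$
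*for some instance and some reactive deviation at a single node.*

*Proof.* There is one root, and it is the only parent of $K=2^{L-2}$ switches. Switch $j$ has observational weight $0$ and interventional weight $b_j$. Its mean is $x_j=b_j\mathbb 1\{j\in S(a)\}$.

Build two complete binary trees with the switches as leaves. In the first, each node has observational weights $(1,0)$ and interventional weights $(0,1)$. Its top node has mean $x_J$, for an index $J$ that the learner chooses freely. In the second, all weights are $\frac12$. The reward node has weight $\frac12$ on the first top node and $-\frac12$ on the second. Thus
$$2\mu_a=x_J-\frac1K\sum_jx_j .$$

In instance $0$, all $b_j$ equal $\frac12$. Instance $k$ raises $b_k$ to $\frac12+\frac1{2K}$. In that instance,
$$2(\mu^*-\mu_a)=\Big(1-\frac1K\Big)(b_k-x_J)+\frac1K\sum_{j\ne J}x_j,$$
and both terms are nonnegative. If $|S(a)|\ge2$, the second term is at least $|S(a)|/(4K)$. If $|S(a)|\le1$ and $S(a)\ne\{k\}$, then $x_J\le\frac12$, and the first term is at least $1/(4K)$. Condition 1 holds with $\gamma=1/(8K)$.

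The environment resets $b_k$ to $\frac12$ in the first $n=\lfloor2KC\rfloor\ge KC$ rounds in which $u_k$ is selected. This respects the budget and gives condition 2. Since $T\ge K^2C/4$, Lemma 3 gives a regret of at least $KC/128$. ∎

In these instances, all means lie in $[-1,1]$ and all variables are bounded by $L+2$. No parent of a node is an ancestor of its other parent. If the noise variance is $\sigma^2$, the second-moment matrix of each parent set therefore has eigenvalues in $[\sigma^2,2(L+2)^2]$. So the exponential cost comes neither from large signals nor from poor conditioning. In particular, the factors $d^{L-1/2}$ and $N$ in the deviation term of [1] cannot both be removed.

Theorems 4 and 8 reach $d^LC$ only when $T/C$ is exponential in $L$. At short horizons, the cost takes a different form.

**Theorem 9 (Short horizons).** *If $d$ is even and $C\le T\le2^{L/2-4}C$, then*
$$\mathcal R_{\rm rea}\ge\tfrac1{23}\,d^{(L-1)/2}\sqrt{CT}.$$

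The proof is in Appendix C. This matches Theorem 2 up to a factor $O(dL\Lambda)$. Up to such factors, a budget $C$ multiplies the time-invariant regret by $\sqrt C$ in this range.

### 5.4 Comparison with Randomized Algorithms

The lower bounds above need either a deterministic learner or reactive deviations. The next theorem, proved in Appendix D, shows that this restriction cannot be dropped from Theorem 4.

**Theorem 10 (Randomized upper bound).** *For $T\ge2$, there is a randomized algorithm that, against predictable deviations, satisfies*
$$\mathbb E[R(T)]=O\big(d^{2L}\sqrt{T\log T}+L\,d^{L/2}C\log T\big).$$

Up to the factor $L\log T$, the coefficient of $C$ is the one in the lower bound of [1]. For an explicit separation, take $T=d^{6L}$ and $C=d^{9L/2}$. The randomized algorithm has regret $O(d^{5L}L^2\log d)$. Every deterministic algorithm has worst-case regret $\Omega(d^{5L}\cdot d^{L/2})$, even against a fixed sequence of deviations.

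## 6 Concluding Remarks

For deterministic algorithms at long horizons, the exponent of $d$ in the $\sqrt T$ term of [1, 2] can be halved, while the exponent in the deviation term cannot be lowered. Reaching the lower bound $d^{L/2}C$ of [1] requires randomization. It is impossible when the system reacts to the intervention.

Several questions remain. For $d>2$, our $d^LC$ bound uses weak noise, and we do not know the rate when all noise variances are bounded below. Our bounds do not match at horizons between those of Theorem 9 and Corollary 7. We have not optimized the $\sqrt T$ term in Theorem 10, and we make no claim of computational efficiency for either algorithm.

## Appendix A. Proof of Theorem 2

We use two facts from [9, Theorem 1 and Lemma 11]. Let $y_s$ be predictable vectors, let $\eta_s$ be conditionally $\sigma$-sub-Gaussian, and put $V_t=I+\sum_{s\le t}y_sy_s^\top$. With probability at least $1-\delta$, for all $t$,
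$$\Big\|\sum_{s\le t}y_s\eta_s\Big\|_{V_t^{-1}}^2\le\sigma^2\big(\log\det V_t+2\log(1/\delta)\big). \tag{3}$$
Moreover, on every run,
$$\sum_{s\le t}\min\{1,\|y_s\|^2_{V_{s-1}^{-1}}\}\le2\log\det V_t. \tag{4}$$
In our regressions, $V(t)-I$ has rank at most $r_i$ and norm at most $Tm_i^2$. Hence $\log\det V(t)\le r_i\Lambda$.

**Confidence sets.** Fix a node $i$ and a mode with nominal column $\theta$. In a round $s$ that uses this mode,
$$X_i(s)-\nu_i=\langle\theta,Z_i(s)\rangle+\chi(s)+\xi(s),\qquad|\chi(s)|\le m_i\delta_i(s).$$
Here $\xi(s)=\epsilon_i(s)-\nu_i$ if $L_i\ge2$. If $L_i=1$, it also includes the weighted centered noise of the parents. In both cases, Hoeffding's lemma shows that $\xi(s)$ is $\sqrt2$-sub-Gaussian given the earlier rounds, $a(s)$, the matrices of round $s$, and $Z_i(s)$. We have
$$V(t)(\hat\theta(t)-\theta)=\sum_sw(s)Z_i(s)\xi(s)+\sum_sw(s)Z_i(s)\chi(s)-\theta .$$

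Apply (3) with $y_s=\sqrt{w(s)}Z_i(s)$, $\eta_s=\sqrt{w(s)}\xi(s)$ and $\delta=1/(2NT)$. The first sum then has $V(t)^{-1}$-norm at most $\sqrt{6r_i\Lambda}$. Since $w(s)\|Z_i(s)\|_{V(t)^{-1}}\le\alpha_i$, the second has norm at most $\alpha_im_iC=\sqrt{r_i\Lambda}$. The last term has norm at most one. The total is at most $\beta_i$.

By a union bound, all confidence sets contain their nominal columns in all rounds with probability at least $1-1/T$. Rounds in which this fails contribute $O(d^{L/2})$ to the expected regret.

**Errors at one node.** For the mode used in round $t$, put
$$\rho(t)=\|Z_i(t)\|_{V(t)^{-1}},\qquad e_i(t)=\min\{2m_i,2\beta_i\rho(t)\}.$$
Applying (4) to both modes gives
$$\sum_t\min\{1,w(t)\rho(t)^2\}\le4r_i\Lambda. \tag{5}$$

Let $e_i'(t)=e_i(t)$ if $\rho(t)\le\min\{1,\alpha_i\}$, and $e_i'(t)=0$ otherwise. In the former rounds, $w(t)=1$ and $e_i(t)^2\le4\beta_i^2\rho(t)^2$.

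In any other round, either $w(t)\rho(t)^2\ge1$ or $w(t)\rho(t)^2=\alpha_i\rho(t)$. Since $2\beta_i/\alpha_i=8m_iC$, such a round satisfies $e_i(t)\le8m_iC\min\{1,w(t)\rho(t)^2\}$.

Put $g_i(t)=e_i(t)-e_i'(t)+2m_i\delta_i(t)$. Then (5), the budget and $\delta_i(t)\le2$ give
$$\sum_te_i'(t)^2\le256\,r_i^2\Lambda^2,\qquad\sum_tg_i(t)\le34\,r_i\Lambda m_iC,\qquad g_i(t)\le6m_i. \tag{6}$$

**Regret in one round.** Let $\mathbb E_t$ condition on the earlier rounds, on $a(t)$, and on the matrices of round $t$. Put $A=D_{a(t)}(t)$, so that $x_{{\rm pa}(i)}(A)=\mathbb E_t[Z_i(t)]$.

Suppose that the confidence sets of round $t$ contain the nominal columns. This event is determined by the earlier rounds, and it implies $\mu^*\le\mu(\Theta_t)$. Both $\mu^*-\mu_{a(t)}$ and $\mu^*-\mathbb E_t[X_N(t)]$ are then at most
$$|\mu(\Theta_t)-\mu(A)|+|\mu(B_{a(t)})-\mu(A)|. \tag{7}$$
Moreover,
$$|\langle[B_{a(t)}-A]_i,x(A)\rangle|\le m_i\delta_i(t),\qquad|\langle[\Theta_t-A]_i,x(A)\rangle|\le\mathbb E_t[e_i(t)]+m_i\delta_i(t).$$
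By Lemma 1 and Jensen's inequality, (7) is at most
$$\sum_{k=0}^{L-1}\mathbb E_t\big[\|e'(t)\|_{(k)}+2\|g(t)\|_{(k)}\big].$$

**Summation.** Put $\bar r_k=d$ for $k\le L-2$ and $\bar r_{L-1}=1$. Each $p\in\mathcal P_k$ has $r_{i(p)}\le\bar r_k$ and $m_{i(p)}\le7d^{(L-k)/2}$. Using (6) and $|\mathcal P_k|\le d^k$,
$$\sum_t\|e'(t)\|_{(k)}\le\Big(T\sum_{p\in\mathcal P_k}\sum_te'_{i(p)}(t)^2\Big)^{1/2}=O\big(\Lambda\,\bar r_kd^{k/2}\sqrt T\big),$$
$$\sum_t\|g(t)\|_{(k)}\le\sum_{p\in\mathcal P_k}\sum_tg_{i(p)}(t)=O\big(\Lambda\,\bar r_kd^{k/2}\,d^{L/2}C\big),$$
$$\sum_t\|g(t)\|_{(k)}\le\Big(T\sum_{p\in\mathcal P_k}\sum_tg_{i(p)}(t)^2\Big)^{1/2}=O\big(\sqrt{\Lambda d^{L+1}CT}\big).$$
Since $\sum_{k<L}\bar r_kd^{k/2}=O(d^{L/2})$, summing over $k$ proves the theorem. ∎

## Appendix B. Proof of Theorem 6

We apply the standard hypercube argument for linear bandits [10, Chapter 24] at every node of depth two.

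Take $d$ roots of constant value one, and $d^{L-1}$ nodes of depth one with all the roots as parents. These nodes have observational weights $-d^{-1/2}$ and interventional weights $d^{-1/2}$. Node $j$ thus has value $s_j\sqrt d$, for a sign $s_j$ chosen by the learner.

Make these nodes the leaves of a complete $d$-ary tree ending in the reward node. The edge leaving leaf $j$ has weight $\omega_j/(4\sqrt{dT})$, where the $\omega_j$ are independent uniform signs. All other tree edges have weight $d^{-1/2}$. Only the nodes of depth two are noisy, and their noise has the density $\varphi$ of Remark 5. Then
$$\mu_a=\frac{d^{1-L/2}}{4\sqrt T}\sum_j\omega_js_j .$$

Let $\psi=\sqrt\varphi$, so that $\|\psi'\|_2^2=\pi^2/4$. The Hellinger affinity between $\varphi$ and its shift by $z$ is
$$1-\tfrac12\|\psi-\psi(\cdot-z)\|_2^2\ge1-\pi^2z^2/8 .$$
Flipping $\omega_j$ shifts the conditional law of one node by $1/(2\sqrt T)$ in each round and changes no other conditional law. The laws $P$ and $P'$ of the two runs therefore have affinity at least $(1-\pi^2/(32T))^T\ge1-\pi^2/32$. By Cauchy–Schwarz,
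$$\int\min\{dP,dP'\}\ge\tfrac12(1-\pi^2/32)^2\ge\tfrac15 .$$

Hence $s_j\ne\omega_j$ with probability at least $1/10$, for each $j$ and each round. Each mismatch costs $d^{1-L/2}/(2\sqrt T)$. Summing over $d^{L-1}$ leaves and $T$ rounds gives $d^{L/2}\sqrt T/20$. ∎

## Appendix C. Proof of Theorem 9

Here we replace the fee by a network that has only a limited amount of signal to distribute. The instances are noiseless.

Put $q=d/2$, and choose $K=2^{\ell_1}$ with $4T/C\le K<8T/C$. Then $\ell_1\le L/2-1$. Put
$$\ell_2=\lceil\log_dK\rceil\le\ell_1,\qquad\ell_0=L-\ell_1-\ell_2-1\ge1,\qquad M=d^{(\ell_0+\ell_1)/2}.$$

**Distributing the signal.** A *group* is a set of $d$ nodes with the same $d$ parents, the same interventional column $b$, and the observational column $-b$. Its nodes have a common absolute value, which we call its magnitude. The learner chooses their signs freely.

Start with $d$ roots, followed by a chain of $\ell_0$ groups with $b=d^{-1/2}\mathbf 1_d$. Then add $\ell_1$ levels, in which each group of the preceding level is the parent set of two groups. These have
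$$b=d^{-1/2}(\mathbf 1_q,\mathbf 1_q)\quad\text{and}\quad b=d^{-1/2}(\mathbf 1_q,-\mathbf 1_q).$$
Suppose that a group has magnitude $v$ and that its two halves sum to $\sigma_1$ and $\sigma_2$. The magnitudes of its two child groups add up to
$$d^{-1/2}\big(|\sigma_1+\sigma_2|+|\sigma_1-\sigma_2|\big)=2d^{-1/2}\max\{|\sigma_1|,|\sigma_2|\}\le\sqrt d\,v .$$
Either child can be given magnitude $\sqrt d\,v$. The magnitudes $v_1(a),\dots,v_K(a)$ of the final groups therefore satisfy
$$\sum_kv_k(a)\le M\ \text{ for every }a,\qquad\max_av_k(a)=M\ \text{ for every }k. \tag{8}$$

**The instances.** A separate chain of fully connected layers, with weights $d^{-1/2}$, ends in $q$ carriers of value $M$ at depth $\ell_0+\ell_1$. Node $y_k$ has as parents these carriers and $q$ nodes of the $k$-th final group. A tree with $\ell_2$ levels and in-degree at most $d$ joins $y_1,\dots,y_K$ to the reward node.

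In instance $0$, all edges of this tree and all edges into the nodes $y_j$ have weight zero. In instance $k$, node $y_k$ has weight $d^{-1/2}$ on its $q$ group parents, and its path to the reward node has weights one. In that instance,
$$\mu^*=\tfrac12\sqrt d\,M,\qquad|\mu_a|\le\mu^*v_k(a)/M .$$

As long as the budget allows, the environment gives each edge from a carrier to $y_k$ the weight $-\mu_{a(t)}/(qM)$. This makes $y_k$ zero. The deviation has norm at most $v_k(a(t))/(\sqrt2M)$, so the column has squared norm at most $\frac12+\frac12$.

**The regret.** Fix the algorithm's seed, run it in instance $0$, and put $A_k=\sum_tv_k(a(t))/M$. By (8), at least half of the indices satisfy
$$A_k\le2T/K\le C/2\le T/2 .$$
For such $k$, the budget lasts for all $T$ rounds, and the run in instance $k$ is the same. Its regret is at least $\mu^*(T-A_k)\ge\mu^*T/2$. Since $d^{\ell_2}\le dK$, the average regret over $k$ is at least
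$$\frac{\mu^*T}4=\frac{d^{(L-\ell_2)/2}\,T}8\ge\frac{d^{(L-1)/2}\,T}{8\sqrt K}\ge\frac{d^{(L-1)/2}\sqrt{CT}}{23}.$$
Averaging over the seed completes the proof. ∎

## Appendix D. Proof of Theorem 10

We run the randomized phased elimination of [8] on features indexed by paths. Put $m=7d^{L/2}$.

**Effect on a fixed intervention.** Apply the first inequality of Lemma 1 with $\Theta=B_a$ and $A=D_a(t)$. The path weights $B_a(p)$ do not depend on $t$, and $\sum_{p\in\mathcal P_k}|B_a(p)|\le d^{k/2}$. Hence, for every $a$,
$$\sum_t|\mu(D_a(t))-\mu_a|\le\sum_{k=0}^{L-1}d^{k/2}\cdot7d^{(L-k)/2}C=LmC. \tag{9}$$

**Linear features.** Take any path with $k\ge0$ edges ending in $N$, together with a choice of modes for its last $k$ nodes. Let the corresponding coordinate of $\phi(a)$ indicate whether $a$ uses these modes. The number of coordinates is
$$Q\le\sum_{k\le L}(2d)^k\le2d^{2L}.$$
Expanding the mean reward over paths gives $\mu(D_a(t))=\langle\phi(a),\vartheta(t)\rangle$. Because the deviations are predictable, $\vartheta(t)$ is determined by the earlier rounds.

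**The algorithm.** Use phases of lengths $n=1,2,4,\dots$, starting with all interventions active. By the Kiefer–Wolfowitz theorem [10, Theorem 21.1], there is a distribution $\pi$ on the active set with the following property. Put $G=\mathbb E_\pi[\phi\phi^\top]$, with pseudoinverse $G^+$. Then every active $\phi(a)$ lies in the range of $G$ and satisfies $\phi(a)^\top G^+\phi(a)\le Q$.

Draw each intervention of the phase independently from $\pi$. For each active $a$, let $\hat\mu_a$ be the average over the phase of
$$\phi(a)^\top G^+\phi(a(t))\,X_N(t).$$
Put $\iota=\log(2^{N+1}T^2)$ and
$$\varepsilon_n=2m\big(\sqrt{Q\iota/n}+Q\iota/n\big)+LmC/n .$$
At the end of the phase, discard the interventions whose estimates are more than $2\varepsilon_n$ below the largest.

**The regret.** Given the earlier rounds, each term in the average has mean $\mu(D_a(t))$. Its second moment is at most $m^2Q$, and its absolute value is at most $mQ$.

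Freedman's inequality [11] applies to $n$ martingale differences bounded by $b$, with conditional variances at most $v$. It bounds their sum in absolute value by $\sqrt{2nv\iota}+\frac23b\iota$, with probability at least $1-2e^{-\iota}$. Take $v=m^2Q$ and $b=2mQ$, and use (9) and a union bound. With probability at least $1-1/T$, we obtain $|\hat\mu_a-\mu_a|\le\varepsilon_n$ for all active $a$ in all completed phases.

On this event, an optimal intervention always survives. Every survivor of the phase of length $n$ satisfies
$$\mu^*-\mu_a\le\min\{2m,4\varepsilon_n\}\le16m\sqrt{Q\iota/n}+4LmC/n .$$
The next phase has at most $2n$ rounds. The first round and the failure event contribute $O(m)$. Summing over the phases gives
$$\mathbb E[R(T)]=O\big(m\sqrt{Q\iota T}+LmC\log T\big).$$
Since $N\le2d^L$, we have $Q\iota=O(d^{3L}\log T)$, and the theorem follows. ∎
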